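# The Worst-Case Complexity of Descending to First-Order Critical Points in Distributed Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods for distributed pose graph optimization (PGO) promise to descend from an initial guess to a first-order critical point. We study the worst-case cost of this promise. Given an initial guess of cost at most $\Delta$, the task is to find poses with gradient norm at most $\varepsilon$ and cost at most $2\Delta$. For 2D and 3D PGO with arbitrary positive weights, we show that this task is PLS-complete. We also prove two unconditional bounds for two robots. Let $T=L\Delta/\varepsilon^2$, where $L$ depends only on the inter-robot measurements. Majorization minimization needs $O(T)$ rounds, and this is optimal among all randomized protocols, except those that send nearly as many bits as the whole pose graph contains. With only eight inter-robot measurements, $T^{\Omega(1)}$ bits can be necessary, however many rounds are used. All three lower bounds hold from the chordal initialization, with exact rotation measurements and vanishing relative translation errors, but with widely varying weights and lengths. They follow from a universality theorem that embeds two-party nonlinear least squares in PGO without creating spurious critical points of low cost.

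## I. Introduction

In multi-robot simultaneous localization and mapping, robots estimate their poses from noisy relative measurements while communicating as little as possible. The resulting nonconvex problem is distributed pose graph optimization (PGO). Fan and Murphey [1] gave a majorization minimization method for it, MM-PGO, in which each robot repeatedly optimizes all of its own poses. They proved that the cost never increases and that the gradient tends to zero. They later obtained a rate of $O(1/\sqrt k)$ for the gradient after $k$ iterations [2].

Much work has sought faster methods, using momentum [1], [2], accelerated block coordinate descent [3], spectral sparsification [4], overlapping subproblems [5] and continuous dynamics [6]. Stronger guarantees are known under further conditions. For example, the method of [4] converges linearly near a solution of rotation averaging, and semidefinite relaxation is exact below a noise threshold that depends on the instance [7]. To our knowledge, it was not known whether the general guarantee can be improved. NP-hardness of global optimization does not settle this, because critical points are easier to find than global minima.

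Existing lower bounds do not settle it either. Those of [8], [9] restrict algorithms to oracle access, and those of [10] concern global minimization. Stationary points are hard to compute for box-constrained quadratic programs [11] and for general smooth functions [12]. Local search and potential games can need a great deal of communication [13], [14]. None of these hard instances is a pose graph. PGO has a quadratic cost, a smooth domain without boundary, and a good initializer, and one could hope that this structure helps.

We show that in the worst case it does not. We consider critical points whose cost is at most twice a bound $\Delta$ on the initial cost, and we allow arbitrary positive weights. In both two and three dimensions we prove the following.

1. Finding such a point to accuracy $\varepsilon$ is PLS-complete (Theorem 1).
2. Two robots that share eight measurements can be forced to exchange $T^{\Omega(1)}$ bits, where $T=L\Delta/\varepsilon^2$ and $L$ measures the inter-robot coupling (Theorem 2).
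3. Two robots can be forced either to use $\Omega(T)$ rounds or to send nearly as many bits as the pose graph contains (Theorem 3). MM-PGO needs $O(T)$ rounds of short messages, so it is optimal in terms of $T$.

The last two results allow arbitrary messages, shared randomness and unlimited local computation.

The main tool is a universality theorem (Proposition 2). Computing with linkages goes back to Kempe, see [15], and encoding a circuit by quadratic penalties is used in [11]. Linkage theorems describe configurations of zero residual. We must instead control every approximate critical point of low cost, and preserve the ratio $T$. We also borrow the clocked two-register simulation of Branicky [16], the chain structure of [8], and random Fourier features [17].

Sections II and III fix the notation and the problem. Section IV gives the upper bound, and Section V the universality theorem. Sections VI and VII give the lower bounds, and Section VIII discusses their scope. All proofs are in the appendices.

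## II. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $[N]=\{0,\dots,N-1\}$. The Riemannian gradient for the Frobenius metric is $\operatorname{grad}F$, and $D\Phi[\zeta]$ is a directional derivative. The imaginary unit is $\mathrm i$. We use the functions
$$\rho(x)=\max\{x,0\}^2,\qquad \sigma(x)=2\rho(x)-4\rho(x-\tfrac12)+2\rho(x-1).$$
The step $\sigma$ equals $0$ for $x\le0$ and $1$ for $x\ge1$. Its derivative is Lipschitz and lies in $(0,2]$ on $(0,1)$, and $\sigma(1-x)=1-\sigma(x)$.

## III. Problem Formulation

Let $d\in\{2,3\}$. The unknown $X$ consists of $n$ poses $(t_i,R_i)\in\mathbb R^d\times SO(d)$. As in [1], [7], the cost is
$$F(X)=\sum_{(i,j)}\tfrac12\Big[\kappa_{ij}\|R_i\widetilde R_{ij}-R_j\|^2+\tau_{ij}\|R_i\tilde t_{ij}+t_i-t_j\|^2\Big],\tag{1}$$
summed over the measurements of a connected directed graph. All weights are positive.

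**Definition 1.** An instance of the *descent problem* consists of $F$, an initial guess $X^{(0)}$, and numbers $\varepsilon,\Delta>0$ with $F(X^{(0)})\le\Delta$. A *solution* is any $X$ with
$$\|\operatorname{grad}F(X)\|\le\varepsilon,\qquad F(X)\le2\Delta .$$

Every $\varepsilon$-critical point that is no worse than $X^{(0)}$ is a solution. Our lower bounds therefore apply to the guarantee of [1].

The poses are divided between two robots, which share $m$ inter-robot measurements. Let $A_-X$ and $A_+X$ stack, over these measurements, the quantities
$$\big(\sqrt{\kappa_{ij}}R_i\widetilde R_{ij},\ \sqrt{\tau_{ij}}(R_i\tilde t_{ij}+t_i)\big)\quad\text{and}\quad\big(\sqrt{\kappa_{ij}}R_j,\ \sqrt{\tau_{ij}}\,t_j\big),$$
respectively. The inter-robot cost is $\frac12\|A_-X-A_+X\|^2$. We put
$$A=\tfrac12(A_-+A_+),\qquad L=4\|A\|_2^2,\qquad T=L\Delta/\varepsilon^2 .$$
In the notation of [1], $L=\|\widetilde\Omega-\widetilde M\|_2$.

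Each robot knows its own measurements and initial poses. Both know $\Delta$, $\varepsilon$, the inter-robot measurements, and the initial poses at their endpoints. In one *round*, each robot sends the other a bit string. A *protocol* may use shared randomness and unlimited computation. At the end each robot outputs its own poses, and together these must form a solution with probability at least $2/3$. Rounds and bits are counted in the worst case.

The *chordal initialization* fixes one pose, minimizes the rotation terms of (1) over unconstrained matrices, projects onto $SO(d)$, and then minimizes over the translations.

**Definition 2.** An instance is *nearly consistent* if $X^{(0)}$ is its chordal initialization, every rotation residual at $X^{(0)}$ is zero, and every translation residual at $X^{(0)}$ has norm at most $\|\tilde t_{ij}\|/n$.

## IV. The Majorization Minimization Method with Finite Messages

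The majorizer of [1] can be written as
$$E(X|P)=F(X)+2\|AX-P\|^2=F_{\rm intra}(X)+\|A_-X-P\|^2+\|A_+X-P\|^2,$$
where $F_{\rm intra}$ collects the intra-robot terms. The last expression separates over the robots. Algorithm 1 is MM-PGO without the extra proximal term, with rounded messages and a stopping test.

> **Algorithm 1.** MM-PGO with finite messages
>
> 1. Set $\delta=\varepsilon/(8\sqrt L)$ and $P^{(0)}=AX^{(0)}$. Repeat steps 2–4 for $k=0,1,\dots$
> 2. Each robot computes its part of a critical point $X^{(k+1)}$ of $E(\cdot|P^{(k)})$ with $E(X^{(k+1)}|P^{(k)})\le E(X^{(k)}|P^{(k)})$, for example a minimizer.
> 3. The robots exchange rounded entries of $A_\pm(X^{(k+1)}-X^{(0)})$ and form a common $P^{(k+1)}$ with $\|P^{(k+1)}-AX^{(k+1)}\|\le\delta$.
> 4. If $\|P^{(k+1)}-P^{(k)}\|\le3\delta$, output $X^{(k+1)}$.

**Proposition 1.** For two robots and $T\ge1$, Algorithm 1 solves the descent problem in at most $11T+1$ rounds of $O(m\log(2mT))$ bits each.

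*Proof.* See Appendix A. ∎

This is the argument of [1], [2], with the constants and the precision made explicit. The bound does not depend on the number of poses or on the intra-robot weights.

## V. The Universality of Distributed PGO

A *circuit* is an acyclic network of gates. Each gate is a real input, or computes $c_0+c_1x+c_2y$, $\rho(x)$ or $\cos x$ from earlier gates $x,y$. Since $x^2=\rho(x)+\rho(-x)$, circuits can multiply. The *size* of a circuit is its number of gates. It has *height* at most $h$ if its depth is at most $h$, its size and coefficients are bounded by $2^h$, and on every input $u$ all gate values are bounded by $(2+\|u\|)^h$.

Suppose that robot 1 holds a circuit for vector-valued maps $f_1(u)$ and $a(u)\in\mathbb R^q$, and robot 2 holds one for $f_2(v)$ and $b(v)\in\mathbb R^q$. Assume $q\ge1$ and $a(0)=b(0)=0$, and consider
$$\Phi(u,v)=\|f_1(u)\|^2+\|f_2(v)\|^2+\|a(u)-b(v)\|^2 .\tag{2}$$
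We call $(u,v)$ *$\eta$-stationary* if every direction $\zeta=(\dot u,\dot v)$ satisfies
$$|D\Phi[\zeta]|\le\eta\big(\|\zeta\|+\|Da[\dot u]\|+\|Db[\dot v]\|\big).\tag{3}$$

**Proposition 2.** Let both circuits have at most $s$ gates and outputs, and height at most $h$, where $s\le2^h$. Let $\Delta\ge\Phi(0,0)+1$ and $1/\eta\ge2$ be integers, and put $\bar h=h+\log(\Delta/\eta)$. For $d\in\{2,3\}$ there is a nearly consistent two-robot instance with this $\Delta$ such that:

1. it has $m=2q$ and $T=100\Delta/\eta^2$;
2. it has at most $s\bar h^{O(1)}$ poses and measurements, and its data are rationals of $\bar h^{O(1)}$ bits;
3. the common data depend only on $d,s,h,q,\Delta,\eta$, and each robot builds its part from its own circuit, in polynomial time given the coefficients to $\bar h^{O(1)}$ bits;
4. from its own poses in any solution, robot 1 reads a vector $u$ and robot 2 a vector $v$ such that $(u,v)$ is $\eta$-stationary and $\Phi(u,v)\le2\Delta+1$.

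*Proof.* See Appendix B. ∎

The construction stores each gate value in a small rotation angle $\theta$. A loop of translation measurements imposes a linear relation among the numbers $e^{\mathrm i\theta}$. The first-order term of $e^{\mathrm i\theta}$ provides addition. The second-order term, magnified by a long lever arm, provides squaring.

## VI. The Computational Complexity of PGO

The class PLS consists of the search problems solvable by local improvement with polynomial-time steps [18]. Its generic complete problem gives Boolean circuits for $\bar g,\bar p:[N]\to[N]$, with $N$ a power of two, and asks for $x\in[N]$ with
$$\bar p(\bar g(x))\ge\bar p(x).\tag{4}$$
We use a two-party version. Robot 1 holds Boolean circuits for $g,p:[N]^2\to[N]$, and robot 2 holds a table $Q:[N]\to[N]$ with $Q(0)=0$. They must solve (4) for $\bar g(x)=g(x,Q(x))$ and $\bar p(x)=p(x,Q(x))$.

**Proposition 3.** Let the Boolean circuits have size $s$ and depth $h$. The robots can build, without communication, a problem (2) with $q=4$ such that:

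1. its circuits have height $O(h+\log(sN))$ and size $O(s+N)$, or size $O(s+\log N)$ if $Q\equiv0$;
2. there are integers $\Delta=O(N^2)$ and $1/\eta=O(N^7)$, depending only on $N$, with $\Delta\ge\Phi(0,0)+1$;
3. at every $\eta$-stationary point with $\Phi\le2\Delta+1$, robot 1 obtains a solution of (4) by rounding one of its variables.

*Proof.* See Appendix C. ∎

**Theorem 1.** For $d\in\{2,3\}$, the descent problem with rational data written in binary is PLS-complete. It remains so for nearly consistent instances.

*Proof.* See Appendix D. ∎

Thus no algorithm, centralized or distributed, solves the problem in time polynomial in the input length and $\log(1/\varepsilon)$, unless every problem in PLS can be solved in polynomial time.

For $d=2$, minimizing over the translations turns (1) into a positive semidefinite Hermitian form in unit complex numbers. The gradient of this form is that of $F$ at the optimal translations. The corresponding descent problem for phase synchronization is therefore PLS-hard as well.

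## VII. The Communication Complexity of Distributed PGO

If the cost were an unconstrained quadratic, robots with a bounded number of shared measurements could finish by exchanging one Schur complement of bounded dimension. PGO admits no such summary.

**Theorem 2.** Let $d\in\{2,3\}$. There are constants $c,C>0$ and, for arbitrarily large $T$, a family of nearly consistent two-robot instances with the following properties. They have eight inter-robot measurements, $L\Delta/\varepsilon^2\le T$, at most $T^C$ poses, and data of at most $(\log T)^C$ bits per number. Every protocol for the family sends at least $T^c$ bits.

*Proof.* See Appendix D. ∎

With more inter-robot measurements, we obtain the exact order of the number of rounds.

**Theorem 3.** Let $d\in\{2,3\}$. There are constants $c,C>0$ such that, for all $T\ge C$ and $B\ge3$, there is a family of nearly consistent two-robot instances with
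$$L\Delta/\varepsilon^2\le T,\qquad m\le(T\log B)^C,\qquad n\le B\,(T\log B)^C,$$
with $O(n)$ measurements and data of at most $(\log(TB))^C$ bits per number, on which every protocol with at most $cT$ rounds sends more than $B$ bits.

*Proof.* See Appendix E. ∎

Take $B\ge2^T$. A protocol that finishes in $cT$ rounds must then send $2^{m^{\Omega(1)}}$ bits. Up to polylogarithmic factors, it sends as many bits as it takes to describe the entire instance. Algorithm 1 uses only a constant factor more rounds, and sends $O(m\log(mT))$ bits in each.

## VIII. Conclusion

For descent to first-order critical points, PGO with arbitrary positive weights is as hard as general local search, even from the chordal initialization. For two robots, plain majorization minimization attains the optimal worst-case number of rounds in terms of $L\Delta/\varepsilon^2$, unless nearly the whole graph's worth of bits is sent.

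These are worst-case results, and their limits should be kept in mind. The weights and lengths in our instances vary widely: exponentially in Theorem 1, and quasi-polynomially in Theorems 2 and 3. The results therefore do not conflict with the instance-dependent threshold of [7]. Theorem 3 does not exclude a better dependence on $\varepsilon$ with constants that depend on $m$ or on the intra-robot weights. Our proofs also use the cap on the cost. We do not know the complexity of finding a critical point of arbitrarily high cost, or the best exponent in Theorem 2.

## Appendix A. Proof of Proposition 1

Let $d_k=\|AX^{(k+1)}-P^{(k)}\|$. The two conditions in step 2 give
$$F(X^{(k+1)})+2d_k^2\le F(X^{(k)})+2\delta^2,\qquad\|\operatorname{grad}F(X^{(k+1)})\|\le4\|A\|_2d_k=2\sqrt L\,d_k .$$
If the test in step 4 fails, then $d_k>2\delta$ and $F$ drops by at least $6\delta^2$. This happens at most $\Delta/(6\delta^2)\le11T$ times. When the test succeeds, $d_k\le4\delta$. The gradient norm is then at most $\varepsilon$, and the cost is at most $\Delta+2\delta^2\le2\Delta$.

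Throughout, $d_k\le\sqrt\Delta$ and $\|(A_--A_+)X^{(k)}\|\le2\sqrt\Delta$. So every transmitted entry is $O(T\sqrt\Delta)$. It suffices to round each entry to within $\delta/\sqrt{12m}$. Since $\sqrt\Delta/\delta=8\sqrt T$, this takes $O(\log(2mT))$ bits. ∎

## Appendix B. Proof of Proposition 2

### B.1. Phasor problems

In a *phasor problem*, each robot owns some unit complex numbers, called phasors. One of them is its *base* $z_0$. The cost is
$$\Psi(z)=\sum_\ell|\ell(z)|^2+\kappa\sum_{(j,j')}|z_j-z_{j'}|^2 .$$
Each *form* $\ell(z)=\sum_kc_kz_k$ has two to five terms. These involve the phasors of one robot, including its base. Every phasor occurs in some form. The *links* $(j,j')$ are $m\ge1$ disjoint pairs of non-base phasors, one from each robot.

Let $n_k$ be two plus the number of occurrences of $z_k$ in forms. A *velocity* $\dot\theta$ moves the phasors by $\dot z_k=\mathrm i\dot\theta_kz_k$ and vanishes at the bases.

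**Lemma 1.** Let $E\ge1$ and $\kappa\ge100E^3$. For $d\in\{2,3\}$ there is a two-robot pose graph, of size linear in the number of forms, with $m$ inter-robot measurements and $L=2\kappa$, such that:

(a) Its chordal initialization has cost $\Psi(1,\dots,1)$. The only nonzero residuals there are translational. Each belongs to a term $c_kz_k$ of a form $\ell$ with $\ell(1,\dots,1)\ne0$, and has relative size at most $|\ell(1,\dots,1)|/|c_k|$.

(b) Every $X$ with $F(X)\le E$ determines phasors $z$ with $\Psi(z)\le E+\frac12$, and each robot can compute its own ratios $z_k/z_0$. For every velocity $\dot\theta$ there is a tangent vector $\dot X$ with
$$\big|D\Psi[\dot\theta]-DF[\dot X]\big|\le\|\dot\theta\|,\qquad\|\dot X\|^2\le3\sum_kn_k\dot\theta_k^2 .$$

*Proof.* First let $d=2$. Identify the plane with $\mathbb C$, so that $\frac12\|R-R'\|^2=|z-z'|^2$. Every rotation measurement will be the identity. We use a large parameter $W$ and small parameters $\lambda$ and $\nu\le\kappa$.

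*Construction.* Give each phasor a *master* pose, placed at the origin. For a form with $r$ terms, create *copies* $p_1,\dots,p_r$, one per term. Place $p_1$ at the origin, and place $p_{k+1}$ at the position of $p_k$ plus $\lambda(c_k-\ell(1,\dots,1)/r)$. These steps close up cyclically. Add the following measurements.

| Measurement | $\tilde t$ | Rotation weight | Translation weight |
|---|---|---|---|
| loop edge $p_k\to p_{k+1}$ | $\lambda c_k$ | $\nu$ | $2r/\lambda^2$ |
| tie from a master to its copy | position of the copy | $W$ | $\nu$ |
| link between two masters | $0$ | $\kappa$ | $\nu$ |

The graph is connected. The links are disjoint, so $L=2\kappa$.

*Proof of (a).* The chordal rotations are all the identity. At the positions above, ties and links have zero residual. All edges of a loop have the same residual $\lambda\ell(1,\dots,1)/r$. The translational gradient therefore vanishes, and these positions are the chordal translations. Each loop costs $|\ell(1,\dots,1)|^2$.

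*Proof of (b).* Let $z$ and $z'$ be the rotations of the masters and of the copies. Then $|z_k-z'_k|\le\sqrt{E/W}$. The translation residuals $e_k$ of a loop sum to $\lambda\ell(z')$, so their cost satisfies
$$\frac r{\lambda^2}\sum_k|e_k|^2\ge|\ell(z')|^2 .$$
For large $W$ this gives $\Psi(z)\le E+\frac12$.

Given $\dot\theta$, rotate each master and its copies at the rate $\dot\theta_k$. The rotation terms of the ties do not change. Let $\dot\ell$ be the resulting derivative of $\ell(z')$. In each loop, keep the position of $p_1$ fixed and translate the other copies so that $\dot e_k=\lambda\dot\ell/r$ for every $k$. The translation cost of the loop then has derivative exactly $2\operatorname{Re}\big(\overline{\ell(z')}\,\dot\ell\big)$.

Up to polynomial factors in $E$, $\kappa$, the coefficients and the number of forms, three errors remain:

- Replacing $z'$ by $z$ changes the derivative by at most $W^{-1/2}\|\dot\theta\|$.
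- The terms of weight $\nu$ have total cost at most $E$. By Cauchy–Schwarz their derivative is at most $\nu^{1/2}\|\dot\theta\|$.
- The translations move at speed at most $\lambda\|\dot\theta\|$.

A rotation moving at rate $\dot\theta_k$ contributes $2\dot\theta_k^2$ to $\|\dot X\|^2$. Thus (b) holds with $W$, $1/\lambda$ and $1/\nu$ polynomially large.

*The case $d=3$.* Regard each $c_k$ as a vector in $\mathbb R^2\times\{0\}$, and let $Z(\theta)$ be the rotation about the third axis $e_3$. For every non-base master, add a two-term loop on it and its base, with coefficients $\Theta e_3$ and $-\Theta e_3$. This loop has zero initial residual, and its extra copy is counted in $n_k$.

If $F(X)\le E$, these loops force every master and its copies to lie within $O(\sqrt E(\Theta^{-1}+W^{-1/2}))$ of $R_0Z(\theta_k)$. Here $R_0$ is the rotation of the robot's base, and $Z(\theta_k)$ is nearest to $R_0^\top R_k$. Now let each pose rotate about its own third axis. This leaves the rotation terms of the ties and the translation terms of the new loops unchanged. For polynomially large $\Theta$ and $W$, the estimates for the forms are as before.

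Only the links need more work, since the bases may be tilted. Write the relative rotation of the bases in $ZYZ$ Euler angles. Let $\vartheta$ be the sum of the outer angles and $\chi$ the cosine of the middle one. Take the base phasors to be $e^{\mathrm i\vartheta}$ and $1$, and put $z_k=z_0e^{\mathrm i\theta_k}$. Up to the errors already controlled, a link with phase difference $\phi$ costs
$$\kappa\big(3-\chi-(1+\chi)\cos\phi\big)=\kappa(2-2\cos\phi)+\kappa(1-\chi)(1+\cos\phi).$$
The first term is the planar cost, and the second is nonnegative. Their sum is at least $2\kappa(1-\chi)$. Hence $\kappa(1-\chi)\le E$, and $\kappa\sum\sin^2\phi\le2E$ over all links. The second terms therefore have total derivative at most $2E^{3/2}\kappa^{-1/2}\|\dot\theta\|\le\|\dot\theta\|/5$. This proves (b). ∎

### B.2. Polynomial circuits

Call a number *moderate* if it is at most $2^{\bar h^{O(1)}}$. All parameters below are chosen from such bounds, so they do not depend on the particular circuits.

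We use the following *stability property*. Consider a circuit of depth $\bar h^{O(1)}$ with moderate coefficients and moderate gate values $x_g(u)$. Suppose that numbers $x_g,\dot x_g$ agree with $u,\dot u$ on the inputs. Suppose that they satisfy each gate equation up to $\delta$, and each differentiated gate equation up to $\delta$ times the largest incoming $|\dot x|$. Then there is a moderate $K$ such that, if $\delta\le1/K$,
$$|x_g-x_g(u)|\le K\delta,\qquad|\dot x_g-Dx_g[\dot u]|\le K\delta\|\dot u\|.\tag{5}$$
Indeed, within distance $1$ of the true values, each gate and its derivative have moderate Lipschitz constants. Errors thus grow by a moderate factor per layer. Since this is an induction, the hypotheses at a gate may be checked assuming (5) at the earlier gates.

Put $\mu=\eta/(100\Delta)$, and let $\mathcal K$ be the ball $\|(u,v)\|\le3\sqrt\Delta/\mu$. On $\mathcal K$, all gate values are bounded by $M-1$ for a moderate $M$. We approximate the nonlinear gates in $C^1[-M,M]$ using only affine gates and squares.

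*The cosine.* Start from $y_0=1-x^2/2^{2J+1}$ and iterate $y\mapsto2y^2-1$. Then
$$y_J=\cos\big(2^{J+1}\arcsin(x/2^{J+1})\big).$$
For $2^J\ge M$, its $C^1$ distance from $\cos x$ is $O(M^34^{-J})$.

*The function $\rho$.* Start from $y_0=x/M$, iterate $y\mapsto(3y-y^3)/2$, and output $x^2(1+y_J)/2$. The function $y_J(x)$ is odd, and is increasing and concave on $[0,M]$ with values in $[0,1]$. One step multiplies $y$ by at least $11/8$ if $0\le y\le\frac12$, and multiplies $1-y$ by at most $5/8$ if $y\ge\frac12$. Thus $J=O(\log(M/\delta))$ steps give $y_J(\delta)\ge1-\delta^2/M^2$. Concavity gives $xy_J'(x)\le1$ for $x\ge0$, and $y_J'(x)\le\delta/M^2$ for $x\ge2\delta$. Treating $|x|\le2\delta$ and $|x|\ge2\delta$ separately shows that the $C^1$ error is $O(\delta)$.

Make these replacements, round the coefficients to rationals, and apply (5). We get circuits of affine gates and squares, with size $s\bar h^{O(1)}$, depth $\bar h^{O(1)}$ and moderate values on $\mathcal K$. Let $\tilde a,\tilde b$ be their approximations to $a,b$, shifted to vanish at $0$. Let $\widetilde\Phi$ be the resulting version of (2). By taking $1/\delta$ moderate and large, we ensure that on $\mathcal K$
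$$\widetilde\Phi,\ \tilde a,\ \tilde b\ \text{ are within }\eta/10\text{ of }\ \Phi,\ a,\ b\ \text{ in value and derivative.}\tag{6}$$

Finally, for each output belonging to $a$ or $b$, append two *terminal* gates, which multiply it by $H$ and by $-H$. The moderate integer $H$ is fixed in B.4.

### B.3. From circuits to phasors

Let $S$ be a large moderate power of $4$, chosen after $H$. For the rest of this appendix, $O(\cdot)$ hides moderate factors that do not depend on $S$.

Let $\hat x_g$ be a rational within $1/S$ of the value of gate $g$ at the origin, with $\hat x_g=0$ for inputs. Give each gate a phasor $z_g=z_0e^{\mathrm i\theta_g}$, with $|\theta_g|\le\pi$. It represents the value
$$x_g=\hat x_g+\xi_g,\qquad\xi_g=S\theta_g .$$
Up to $O(1/S)$, the equation of a gate with arguments $j,k$ is
$$\xi_g=\alpha\xi_j+\beta\xi_k+\gamma\xi_j^2.\tag{7}$$
Here $\gamma=0$ for an affine gate, and $(\alpha,\beta,\gamma)=(2\hat x_j,0,1)$ for a square. Give each non-input gate a further *slack* phasor $z_*=z_0e^{\mathrm i\theta_*}$, and put
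$$\ell_g=(\alpha-2\mathrm i\gamma S)(z_j-z_0)+\beta(z_k-z_0)-(z_g-z_0)+\mathrm iS^2(z_*-z_0).$$
The phasor problem consists of:

- (i) the form $S^2\ell_g$ for each non-input gate;
- (ii) the form $\sqrt S(z_g-z_0)$ for each non-input gate;
- (iii) the form $\mu S(z_g-z_0)$ for each input;
- (iv) the form $S(z_g-z_0)+\mathrm i\hat x_gz_0$ for each output belonging to $f_1$ or $f_2$;
- (v) links between the $2q$ pairs of corresponding terminals, with $\kappa=S^2/(2H^2)$.

Apply Lemma 1 with $E=2\Delta$, and set $\varepsilon=\eta S/(10H)$. Then $L=S^2/H^2$ and $T=100\Delta/\eta^2$.

Only the forms (iv) are nonzero at $(1,\dots,1)$. So $F(X^{(0)})\le\Phi(0,0)+1\le\Delta$, and the relative residuals are $O(1/S)\le1/n$. The numbers $\hat x_g$ can be computed by rounding at each gate, by (5). This proves near consistency and claims 1–3.

### B.4. Reading a solution

Let $X$ be a solution, and let $z$ be given by Lemma 1. Each robot reads its input variables as $S\theta_g$, which defines $(u,v)$. Since $|e^{\mathrm i\theta}-1|\ge2|\theta|/\pi$, the forms (iii) give $(u,v)\in\mathcal K$.

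*Values.* Suppose inductively that $\theta_j,\theta_k=O(1/S)$. By (i), $\ell_g=O(S^{-2})$. The first three terms of $\ell_g$ are $O(1)$, so $\theta_*=O(S^{-2})$. The imaginary part of $\ell_g/z_0$ now gives
$$\sin\theta_g=\alpha\sin\theta_j+\beta\sin\theta_k+2\gamma S(1-\cos\theta_j)+O(S^{-2}).$$
By (ii), $\theta_g=O(S^{-1/2})$, which excludes the solution near $\pm\pi$. Hence (7) holds up to $O(1/S)$. By (5), $x_g$ is within $O(1/S)$ of its true value. So $\theta_g=O(1/S)$ and the induction continues.

*Derivatives.* Fix a direction $\zeta$, and give the input phasors the velocities $\zeta/S$. At each later gate, choose $\dot\theta_g$ and $\dot\theta_*$ so that $\dot\ell_g=0$ exactly. After division by $\mathrm iz_*$, this condition reads
$$(\alpha-2\mathrm i\gamma S)e^{\mathrm i(\theta_j-\theta_*)}\dot\theta_j+\beta e^{\mathrm i(\theta_k-\theta_*)}\dot\theta_k-e^{\mathrm i(\theta_g-\theta_*)}\dot\theta_g+\mathrm iS^2\dot\theta_*=0 .$$
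Its real part determines $\dot\theta_g$, and its imaginary part then determines $\dot\theta_*$:
$$\dot\theta_g=(\alpha+2\gamma\xi_j)\dot\theta_j+\beta\dot\theta_k+O(1/S)(|\dot\theta_j|+|\dot\theta_k|),\qquad\dot\theta_*=O(1/S)(|\dot\theta_j|+|\dot\theta_k|).$$
By (5), $S\dot\theta_g=Dx_g[\zeta]+O(1/S)\|\zeta\|$ at every gate.

*The cost.* Along $\dot\theta$, the forms (i) contribute zero to the derivative of $\Psi$. The forms (ii) contribute $O(1/S)\|\zeta\|$. The forms (iii) contribute at most $2\mu^2\|(u,v)\|\|\zeta\|\le\eta\|\zeta\|/10$. A form (iv) costs
$$(\hat x_g+S\sin\theta_g)^2+S^2(1-\cos\theta_g)^2=x_g^2+O(1/S).$$

For the links, write the phase difference of the bases, taken in $(-\pi,\pi]$, as $H\omega/S$. The link costs are bounded, so $\omega=O(1)$. With $d_j=\tilde a_j(u)-\tilde b_j(v)$, the two links of coordinate $j$ cost
$$\tfrac12(\omega+d_j)^2+\tfrac12(\omega-d_j)^2+O(1/S)=\omega^2+d_j^2+O(1/S).$$
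The same expansions hold for the derivatives, with errors $O(1/S)\|\zeta\|$, and $\omega$ does not move. For large $S$, (6) therefore gives
$$\Phi(u,v)\le\Psi(z)+\tfrac12\le2\Delta+1,\qquad\big|D\Psi[\dot\theta]-D\Phi[\zeta]\big|\le\tfrac\eta4\|\zeta\|.$$

*The length of the direction.* Take $\dot X$ from Lemma 1. Each terminal has $n_k=4$, and terminals come in pairs. They contribute at most
$$\sqrt{24}\,\frac HS\big(\|D\tilde a[\dot u]\|+\|D\tilde b[\dot v]\|\big)+O(S^{-2})\|\zeta\|$$
to $\|\dot X\|$. The slack phasors contribute $O(S^{-2})\|\zeta\|$. For large $S$, the other gates contribute at most $K_0\|\zeta\|/S$, where $K_0$ is moderate and independent of $H$. Choose $H\ge K_0$. Then (6) gives
$$\|\dot X\|\le5\,\frac HS\big(\|\zeta\|+\|Da[\dot u]\|+\|Db[\dot v]\|\big).$$
Also $\|\dot\theta\|=O(1/S)\|\zeta\|\le\eta\|\zeta\|/4$. Combining these estimates,
$$|D\Phi[\zeta]|\le\varepsilon\|\dot X\|+\tfrac\eta2\|\zeta\|,$$
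which implies (3). This proves claim 4. ∎

## Appendix C. Proof of Proposition 3

*Digits.* Let $N=2^J$. For real $x$, put $e_J=x$ and, for $j=J-1,\dots,0$,
$$d_j=\sigma\big(2(e_{j+1}-2^j)+\tfrac32\big),\qquad e_j=e_{j+1}-2^jd_j .$$
Let $\beta(x)$ be the vector with entries $e_0$ and $Nd_j(1-d_j)$. If $|x-i|\le\frac14$ for some $i\in[N]$, then the $d_j$ are the binary digits of $i$, and $\|\beta(x)\|=|x-i|$. For every $x$, rounding the $d_j$ shows that $\operatorname{dist}(x,[N])\le3\|\beta(x)\|$.

Apply the Boolean circuits to these digits, using products for AND and $1-x$ for NOT. This gives $\hat g,\hat p:\mathbb R^2\to[0,N-1]$. They take the values of $g,p$ at a point of $[N]^2$ whenever both arguments are within $\frac14$ of it. Robot 2 uses
$$\hat Q(v)=\sum_{i=1}^{N-1}\big(Q(i)-Q(i-1)\big)\,\sigma\big(2(v-i)+\tfrac32\big).$$
This equals $Q(i)$ within $\frac14$ of $i\in[N]$, and $|\hat Q'|\le4N$.

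*The clock.* We use functions $\alpha_i,\gamma_i,\lambda_i$ of a real variable $s$, for $i=1,2$. They have period $10$ and values in $[0,1]$, and $\lambda_1+\lambda_2=1$. Shifting $s$ by $5$ exchanges the indices $1$ and $2$. On $[0,5]$ we have $\gamma_2=0$, and the others behave as follows.

| $s$ | $\alpha_1$ | $\alpha_2$ | $\gamma_1$ | $\lambda_1$ |
|---|---|---|---|---|
| $[0,1]$ | 1 | 0 | rises | 1 |
| $[1,2]$ | 1 | rises | 1 | 1 |
| $[2,3]$ | 1 | 1 | 1 | falls |
| $[3,4]$ | 1 | 1 | falls | 0 |
| $[4,5]$ | falls | 1 | 0 | 0 |

Each can be taken of the form $\sigma(c_1+c_2\cos(\pi(s-s_0)/5))$. The function $|\lambda_1'|$ is continuous, with period $5$ and mean $\frac15$. So there is a fixed trigonometric polynomial $c(s)\ge1$ of period $5$ with
$$c'\le|\lambda_1'|-\tfrac1{10}.\tag{8}$$

*The cost.* Robot 1 has the variables $s,x_1,y_1,x_2,y_2$, and robot 2 has $v_1,v_2$. Write $\hat g_i=\hat g(x_i,y_i)$ and $\hat p_i=\hat p(x_i,y_i)$, and put
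$$V=\lambda_1\hat p_1+\lambda_2\hat p_2+c(s)\ge1,\qquad w(x)=\rho(-1-x)+\rho(x-N).$$
Define
$$\Phi=V^2+\sum_{i=1}^2w(x_i)^2+\Lambda^2\sum_{i=1}^2\Big[\alpha_i^2\|\beta(x_i)\|^2+\gamma_i^2(x_{3-i}-\hat g_i)^2+(x_i-v_i)^2+(y_i-\hat Q(v_i))^2\Big].$$
This has the form (2), with $a=\Lambda(x_1,y_1,x_2,y_2)$ and $b=\Lambda(v_1,\hat Q(v_1),v_2,\hat Q(v_2))$.

At the origin only $V^2$ is nonzero, so we can take $\Delta=O(N^2)$. Set $\Lambda=100\lceil\sqrt{2\Delta+1}\rceil=O(N)$. Set $1/\eta=C_0N^7$ for a large absolute constant $C_0$. All gate values are at most $N^{O(1)}(1+\|(u,v)\|)^{O(1)}$. Evaluating sums by balanced trees gives the stated size and height.

*Stationary points.* Take an $\eta$-stationary point with $\Phi\le2\Delta+1$. Each term in the square brackets is at most $10^{-4}$.

Say that $x_i$ *holds* $\iota\in[N]$ if $|x_i-\iota|\le\frac1{100}$. In that case $\hat Q(v_i)=Q(\iota)$ and $|y_i-Q(\iota)|\le\frac1{100}$. So $\hat g_i=\bar g(\iota)$ and $\hat p_i=\bar p(\iota)$. If $\alpha_i=1$, then $x_i$ holds some integer, by the properties of $\beta$.

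By symmetry we may assume $s\in[0,5]$. Since $a$ does not depend on $s$, (3) gives $|\partial_s\Phi|\le\eta$. Outside $(2,3)$ we have $\lambda_1'=0$, and (8) gives $\partial_sV^2\le-\frac15$. For $s\le3$, let $\iota$ be the integer held by $x_1$, and put $r=x_2-\bar g(\iota)$. The term $w(x_2)^2$ gives $|r|=O(N)$.

Let $\zeta$ be the direction with $\dot x_2=\dot v_2=1$ and $\dot y_2=\hat Q'(v_2)$. It leaves $a-b$ unchanged to first order, and (3) gives $|D\Phi[\zeta]|=O(\eta N^2)$.

- **Case $s\in[0,1]$.** Here $D\Phi[\zeta]=2\Lambda^2\gamma_1^2r+(w^2)'(x_2)$, and the two terms cannot have opposite signs. So $\Lambda^2\gamma_1^2|r|=O(\eta N^2)$, and
$$(\Lambda^2\gamma_1r^2)^2=\Lambda^2\cdot\Lambda^2\gamma_1^2|r|\cdot|r|^3=O(\eta N^7).$$
For large $C_0$ we get $\partial_s\Phi\le-\frac15+2\Lambda^2\gamma_1\gamma_1'r^2\le-\frac1{10}$, a contradiction.

- **Case $s\in[1,2]$.** Since $\gamma_1=1$, we have $|r|\le\frac1{100}$, and $\|\beta(x_2)\|^2=r^2$ in a neighborhood. So $D\Phi[\zeta]=2\Lambda^2(1+\alpha_2^2)r$, and $\Lambda^2|r|=O(\eta N^2)$. Then $\partial_s\Phi\le-\frac15+O(\Lambda^2r^2)\le-\frac1{10}$, a contradiction.

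- **Case $s\in[3,5]$.** The only changing coefficient in the brackets is decreasing. So $\partial_s\Phi\le-\frac15$, a contradiction.

- **Case $s\in[2,3]$.** Here $x_2$ holds $\bar g(\iota)$, and $\partial_s\Phi=2V\partial_sV$ with
$$\partial_sV=c'-|\lambda_1'|\big(\bar p(\iota)-\bar p(\bar g(\iota))\big).$$
If $\iota$ violated (4), the last difference would be at least $1$. Then (8) would give $\partial_s\Phi\le-\frac15$, a contradiction.

Hence $s\in[2,3]$ and $x_1$ holds a solution of (4). In the other half of the period, $x_2$ does. ∎

## Appendix D. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** For hardness, apply Propositions 3 and 2 to the generic PLS problem, with $Q\equiv0$. The sizes, the heights and $\log(\Delta/\eta)$ are polynomial in the input length. The finitely many irrational constants in the clock can be approximated in polynomial time. So the instance is computed in polynomial time. From a solution, round $x_1$ and $x_2$ and test which of them satisfies (4).

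For membership, let $f(R)=\min_tF(t,R)$. This is a quadratic form with rational coefficients. Both it and a minimizing $t(R)$ can be computed in polynomial time. At $(t(R),R)$, the gradients of $F$ and $f$ have the same norm. Compute a bound $K\ge1$, of polynomial bit length, on the first two derivatives of $f$ along unit-speed geodesics.

As states, use the rational rotations given by Gaussian integers ($d=2$) or integer quaternions ($d=3$) of a sufficiently large polynomial bit length. Define the successor of a state as follows.

- If $f>2\Delta$, move to a rounding of the initial rotations, where $f\le\frac32\Delta$.
- Otherwise, if $\|\operatorname{grad}f\|>\varepsilon$, take a geodesic gradient step with step size $1/K$ and round. This lowers $f$ by at least $\varepsilon^2/(4K)$.
- Otherwise, stay.

A sufficiently fine rounding of $f$ is a potential that decreases at every move. The states that stay give solutions. ∎

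**Proof of Theorem 2.** We use the following theorem of Babichenko, Dobzinski and Nisan [13]. There is an infinite family of bounded-degree graphs for which the following task needs $N_0^{\Omega(1)}$ bits of randomized communication, where $N_0$ is the number of vertices. Each party holds a function from the vertices to $\{1,\dots,W\}$, with $W=N_0^{O(1)}$, and they must find a local maximum of the sum.

Label the vertices $1,\dots,N_0$. Let $Q(x)$ encode the values of the second party's function at $x$ and its neighbors. These codes fit in $[N]$ for a power of two $N=N_0^{O(1)}$ with $N>\max\{N_0,2W\}$.

From $(x,Q(x))$, robot 1 can compute the sum at $x$ and at its neighbors. Let $\bar p(x)$ be $2W$ minus the sum at $x$, and let $\bar g(x)$ be a best neighbor. For labels that are not vertices, including $0$, put $Q=0$, $\bar p=N-1$ and $\bar g=1$. The solutions of (4) are then exactly the local maxima.

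The functions $g,p$ have Boolean circuits of size $N^{O(1)}$ and depth $O(\log N)$. Propositions 3 and 2 give instances with $m=8$, $L\Delta/\varepsilon^2=O(N^{16})$, $N^{O(1)}$ poses and numbers of $(\log N)^{O(1)}$ bits. The robots build them without communication, and any solution reveals a local maximum to robot 1, which can announce it with $O(\log N)$ bits. Taking $T=\Theta(N^{16})$ proves the theorem. ∎

## Appendix E. Proof of Theorem 3

We reduce from pointer chasing. Robots 1 and 2 hold maps $\pi_1,\pi_2:[N]\to[N]$. Put $i_0=0$, with $i_t=\pi_1(i_{t-1})$ for odd $t$ and $i_t=\pi_2(i_{t-1})$ for even $t$. Any public-coin protocol with at most $k-2$ messages that outputs $i_k$ with probability $2/3$ sends at least
$$\Omega(N/k^2)-O(k\log N)\tag{9}$$
bits [19], [20]. We build a problem (2) with $\Delta=O(k)$ and constant $\eta$ whose stationary points reveal $i_k$. All implied constants below are absolute.

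### E.1. Codewords and features

Let $J=\lceil\log_2N\rceil$. By a volume argument, there are points $c_i\in\mathbb R^J$, $i\in[N]$, with norms at most $\frac14$ and mutual distances at least $\frac18$. For a map $\pi$, define
$$\hat\pi(y)=\sum_i\Big[1-\sigma\Big(\frac{1024\|y-c_i\|^2-1}3\Big)\Big]c_{\pi(i)} .$$
At most one term is nonzero at any $y$. So $\|\hat\pi\|\le\frac14$ and $\|D\hat\pi\|_2=O(1)$. Also $\hat\pi(y)=c_{\pi(i)}$ whenever $\|y-c_i\|\le\frac1{32}$.

Let $p=kJ$. For $\omega_1,\dots,\omega_M\in\{\pm1\}^p$, define
$$\varphi(y)=\frac1{\sqrt M}\big(\cos\langle\omega_j,y\rangle,\ \sin\langle\omega_j,y\rangle\big)_{j\le M},\qquad\psi(r)=\frac2M\sum_j\big(1-\cos\langle\omega_j,r\rangle\big).$$
Then $\|\varphi\|=1$ and $\|\varphi(y)-\varphi(y')\|^2=\psi(y-y')$.

**Lemma 2.** With $M=p^{O(1)}$, the vectors $\omega_j$ can be chosen so that:

(a) $\|D\varphi\|_2^2\le2$, and hence $\psi(r)\le2\|r\|^2$;

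(b) $\langle\nabla\psi(r),r\rangle\ge\frac12\|r\|^2$ if $\|r\|\le1$;

(c) $\psi(r)\ge10^{-4}$ if $\|r\|\ge\frac1{32}$ and $\|r\|_\infty\le1$.

*Proof.* Choose the signs independently and uniformly. For a unit vector $e$, the mean of $\|D\varphi[e]\|^2=M^{-1}\sum_j\langle\omega_j,e\rangle^2$ is $1$. Also $\mathbb E\psi(r)=2-2\prod_l\cos r_l$. On the set in (c), this is at least $2-2e^{-\|r\|^2/2}\ge2\cdot10^{-4}$. On the set in (b),
$$\mathbb E\langle\nabla\psi(r),r\rangle=2\Big(\sum_lr_l\tan r_l\Big)\prod_l\cos r_l\ge2\|r\|^2\big(1-\tfrac12\|r\|^2\big)\ge\|r\|^2 .$$

For (b), write $r=te$ with $\|e\|=1$ and divide by $t^2$. The summands become $2\langle\omega_j,e\rangle^2\operatorname{sinc}(t\langle\omega_j,e\rangle)$, where $\operatorname{sinc}x=(\sin x)/x$. In all three cases we now have an average of independent functions on a subset of $[-1,1]^{p+1}$, with bounds and Lipschitz constants $p^{O(1)}$. Hoeffding's inequality and a union bound over a net of size $p^{O(p)}$ put each average uniformly within $10^{-4}$ of its mean, for some $M=p^{O(1)}$. ∎

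### E.2. The least squares problem

Robot 1 *owns* the odd levels $t\le k$, and robot 2 owns the even ones. Robot $\alpha\in\{1,2\}$ has a clock $s_\alpha\in\mathbb R$ and a list $y^\alpha_1,\dots,y^\alpha_k\in\mathbb R^J$. If it owns level $t$, then $y^\alpha_t=\hat\pi_\alpha(y^\alpha_{t-1})$, with $y^1_0=c_0$. Otherwise $y_t^\alpha$ is a free variable.

Put $r_t=y^1_t-y^2_t$. A subscript $\le t$ denotes the first $t$ blocks, padded with zeros to length $p$. Induction on $t$ gives the following fact.

> (∗) If $\|r_{\le j-1}\|<\frac1{32}$, then for every $t\le j$ the owner's entry at level $t$ equals $c_{i_t}$, and is locally constant in the free variables.

We use a small constant $\gamma$, then a large integer constant $\lambda$ depending on $\gamma$, and $\eta=\lambda^{-3}$. Let $w(x)=\sigma(x/2)$ and $w^\alpha_t=w(s_\alpha-t)$. The maps $a$ and $b$ are
$$\big(\lambda s_\alpha,\ w_1^\alpha\varphi(y^\alpha_{\le1}),\ \dots,\ w_k^\alpha\varphi(y^\alpha_{\le k})\big)$$
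for $\alpha=1$ and $\alpha=2$, respectively. Robot 1 pays
$$U(s_1)=\frac\gamma k(2k-s_1)^2+\rho(s_1-k)^2 .$$
Each free block $y$ also incurs the *wall* cost $\big(100k\,\rho(\|y\|^2-\frac1{16})\big)^2$. Thus
$$\Phi=U(s_1)+\text{walls}+\lambda^2(s_1-s_2)^2+\sum_{t=1}^k\Big[(w^1_t-w^2_t)^2+w^1_tw^2_t\,\psi(r_{\le t})\Big].\tag{10}$$
The potential $U$ drives the clocks forward, and disagreement at any earlier level drives them back.

At the origin, $a=b=0$ and $\Phi=4\gamma k$. Take $\Delta=\lceil4\gamma k\rceil+1$ and assume $k\ge5/\gamma$, so that $2\Delta+1\le9\gamma k$.

### E.3. Stationary points reveal the last pointer

Take an $\eta$-stationary point with $\Phi\le9\gamma k$, and write $s=s_1$. The walls give $\|y\|\le\frac12$ for every free block, so $\|r_t\|\le\frac34$. Also $|2k-s|\le3k$. Hence $U'(s)\ge-6\gamma$, and $U'(s)\le-2\gamma$ if $s\le k$.

*Step 1: the clocks agree.* Apply (3) with only $s_2$ moving. At most two of the $w^2_t$ change, so
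$$2\lambda^2|s_1-s_2|\le O(1)+O(\eta\lambda).$$
Thus $|s_1-s_2|=O(\lambda^{-2})$.

*Step 2: the forces on the clocks balance.* Apply (3) with both clocks moving at unit speed. Only $O(1)$ terms of the sum in (10) change, and $w,w'$ are Lipschitz. Put
$$G=\sum_{t=1}^k(w^2)'(s-t)\,\psi(r_{\le t})\ge0,$$
where $w^2$ here denotes the square of $w$. By Step 1,
$$|U'(s)+G|=O(\lambda^{-2})\le\gamma .\tag{11}$$
It follows that $G\le7\gamma$. It also follows that $s<k+1$, since otherwise $U'(s)\ge4-6\gamma>\gamma$.

Let $j=\lceil s\rceil-1\le k$. Only the levels $j-1$ and $j$ can contribute to $G$.

*Step 3: the earlier levels agree.* Suppose that $j\ge2$ and $\|r_{\le j-1}\|\ge\frac1{32}$. Lemma 2(c), applied at both levels, gives
$$G\ge10^{-4}\min_{0\le x\le1}\big[(w^2)'(x)+(w^2)'(x+1)\big].$$
The right side is a positive absolute constant. We choose $\gamma$ so that it exceeds $7\gamma$, which gives a contradiction. So (∗) applies whenever $j\ge1$, and then $\|r_{\le j}\|\le\frac1{32}+\frac34<1$.

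*Step 4: the clocks have reached the end.* Suppose that $s\le k$. Then (11) gives $G\ge\gamma$, and in particular $j\ge1$.

For each $t\le j$, move the free block $y$ at level $t$ with velocity $c_{i_t}-y$. Call this direction $\zeta$. By (∗), $\dot r_t=-r_t$ for $t\le j$, and $\|\zeta\|\le1$. The walls do not increase, because $\|c_{i_t}\|\le\frac14$. For $t>j$ we have $w_t^1=0$, so these levels do not affect the derivative of (10). Lemma 2(b) gives
$$D\Phi[\zeta]\le-\tfrac12Z,\qquad Z=\sum_{t\le j}w^1_tw^2_t\|r_{\le t}\|^2 .$$

We next bound the motion of $a$ and $b$. Step 1 gives $\sum_t(w^1_t-w^2_t)^2=O(\lambda^{-4})$. Above level $j$, only block $j+1$ of $b$ can move. Its speed is $O(\lambda^{-2})$, since $w^2_{j+1}=O(\lambda^{-2})$ and $\|D\hat\pi_2\|_2=O(1)$. By Lemma 2(a),
$$\|\dot a\|^2+\|\dot b\|^2\le2\sum_{t\le j}\big((w^1_t)^2+(w^2_t)^2\big)\|r_{\le t}\|^2+O(\lambda^{-4})=4Z+O(\lambda^{-4}).$$
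Now (3) gives $Z=O(\eta)(1+\sqrt Z)$, so $Z=O(\eta)$. For each $t\le j$ it follows that
$$(w_t^1)^2\|r_{\le t}\|^2\le Z+O(\lambda^{-2})=O(\lambda^{-2}).$$
Since $\psi(r_{\le t})\le2\|r_{\le t}\|$, each of the at most two terms of $G$ is $O(w^1_t\|r_{\le t}\|)=O(\lambda^{-1})$. For large $\lambda$, this contradicts $G\ge\gamma$.

Hence $s>k$ and $j=k$. By (∗), the owner of level $k$ holds $c_{i_k}$ and so knows $i_k$.

### E.4. The parameters

Here $q=1+2Mk=(k\log N)^{O(1)}$. With sums evaluated by balanced trees, the circuits have size $N(k\log N)^{O(1)}$ and height $O(\log(Nk))$. Proposition 2 gives nearly consistent instances with
$$L\Delta/\varepsilon^2=100\Delta\lambda^6=O(k).$$
Their number of measurements is $O(n)$, by the construction in Lemma 1. Choose $k=\Theta(T)$ so that $L\Delta/\varepsilon^2\le T$.

The robots build these instances from $\pi_1,\pi_2$ without communication. Suppose that a protocol solves them with at most $k/4$ rounds and $B$ bits. After it ends, the owner of level $k$ announces $i_k$. This solves pointer chasing with at most $k/2+1\le k-2$ messages and $B+J$ bits. For a suitable $N=Bk^{O(1)}$, that contradicts (9). With this $N$, the bounds on $m$, $n$ and the bit length are those stated in the theorem. ∎
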